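# Truthful Learning Forces Procedural Fairness in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedural fairness gives every agent an equal share of the pulls, to be spent on that agent's favourite arms. It was proposed as one value among several that a designer might adopt. We show that when agents report their own rewards and there are at least three arms, the designer has no alternative. Every learner that treats agents symmetrically, offers little gain from lying, and has low regret when agents agree is nearly procedurally fair on every instance. The proof rests on a stability version of Hylland's random dictatorship theorem. A unanimous rule that none of $N$ agents can manipulate by more than $\epsilon$ is within $O(N\epsilon\log\frac1{N\epsilon})$ of a random dictatorship, for a fixed number of arms and well-separated favourites. This rate is sharp, including the logarithm. We also show that equal voice minimizes the incentive to lie, up to a constant factor.

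## 1 Introduction

A group that decides together must first find out what its members want, and usually the only way is to ask them. Once people are asked, they can shape the decision through their answers.

Caiata, Blair and Larson [8] argue that fairness in multi-agent multi-armed bandits (MA-MABs) should mean equal voice. They show that this principle conflicts with utilitarianism and with equality of outcomes, and conclude that a designer must make a normative choice. Their learner observes every reward. But a reward such as satisfaction with a public service is known only to the person who receives it.

Our claim is that privately observed rewards settle the choice. Let $G$ be the most that one agent can gain by misreporting over $T$ rounds, and let $R$ be the regret on instances where all agents have the same favourite arm. Neither quantity mentions fairness. For $N$ agents, $K\ge3$ arms and minimum gap $\Delta_{\min}$, we prove the following.

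- **Truthful learning is procedurally fair.** Under any symmetric learner, all but $O(N^3(NG+R+1)\log^3T/\Delta_{\min})$ of the expected pulls can be attributed to the agents in equal shares, each spent on favourite arms (Theorem 2).
- **Random dictatorship is stable.** A rule with manipulation gain $\epsilon$ and unanimity error $\delta$ is within
$$O\!\left(\min\left\{\frac{N^2}{\Delta_{\min}},\frac{K^4}{\Delta_{\min}^2}\right\}\eta\ln\frac e\eta\right),\qquad \eta=N\epsilon+\delta,$$
of one fixed random dictatorship whenever favourites are unique (Theorem 1). No symmetry or continuity is assumed.
- **The rate $\eta\ln(e/\eta)$ is sharp** for every $N$, even under exact unanimity (Theorem 3).
- **Equal voice is least manipulable.** A learner that gives some agent weight $w^*$ has $G=\Omega(w^*\sqrt{KT})$, and equal weights achieve $G=O(\sqrt{KT}/N)$ (Theorem 4 and Proposition 2).

**Related Work**

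Gibbard [11] proved the random dictatorship theorem for ordinal rules. Hylland [13] proved it for rules that take cardinal utilities, and other proofs appear in [9, 18]. These results assume exact truthfulness and give no rate. Learning requires a cardinal and approximate version, because rewards are numbers and a learner with small regret cannot be exactly truthful (Theorem 4).

The closest quantitative results concern ordinal rules. Birrell and Pass [6] determine how much manipulability is needed to approximate deterministic voting rules. Leung, Lui and Pass [17] and Brandt, Lederer and Romen [7] prove closeness to random dictatorship when unanimity or efficiency is relaxed but the incentive constraints hold exactly. Lederer [16] restricts the utilities for which those constraints hold, and Aziz, Lederer and Vollen [3] study approximate truthfulness with approval ballots. For lotteries, Schummer [19] shows that tolerating small gains admits more flexible rules. We know of no earlier stability bound for Hylland's theorem in this generality.

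Our plan of showing that a coalition's power is nearly additive follows the ordinal literature, particularly [17]. Lemma 2 is a discrete, error-tolerant form of the cross-derivative argument of Laffont and Maskin [15].

In bandits, fair algorithms such as [8, 12] take rewards as observed. Work on incentives includes mechanisms with payments [4] and agents who pull their own arms and hold verifiable rewards [5].

## 2 Multi-Agent Multi-Armed Bandits with Reported Rewards

There are $N\ge2$ agents and $K\ge3$ arms. An instance $\mu$ gives each agent $i$ a vector of means $\mu_i\in[0,1]^K$. For each agent and mean vector, fix reward distributions on $[0,1]$ with those means, for example Bernoulli. Rewards are independent across agents and rounds.

In each of $T$ rounds, a *learner* pulls one arm. Every agent sees the arm and their own reward, and sends a report in $[0,1]$. The learner sees only the reports. Its *policy* $\bar P(\mu)\in\Delta^K$ is the vector of expected fractions of pulls under truthful reporting.

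Let $F_i$ be the set of arms maximizing $\mu_i$. Let $\Delta_{\min}$ be the smallest gap, over all agents, between a favourite and a non-favourite arm, or $\infty$ if there is none.

**Definition 1 (Manipulation Gain).** $G$ is the supremum, over instances, agents and reporting strategies, of the increase in an agent's expected total reward from deviating while the others are truthful.

**Definition 2 (Consensus Regret).** $R$ is the supremum of $\Delta_{\min}T(1-\bar P_a(\mu))$ over arms $a$ and instances with $F_1=\dots=F_N=\{a\}$.

Thus $R$ is at most any one agent's worst-case regret on these instances. It does not refer to instances with disagreement.

## 3 Procedural Fairness under Strategic Reporting

We use the score of [8], allowing unequal shares $w\in\Delta^N$. Write $w(S)=\sum_{i\in S}w_i$ and $P_A=\sum_{k\in A}P_k$.

**Definition 3 (Procedural Fairness Score).** $\mathrm{PF}_w(\mu,P)$ is the maximum of $\sum_{i,k}y_{i,k}$ over $y\ge0$ with $\sum_ky_{i,k}\le w_i$, $\sum_iy_{i,k}\le P_k$, and $y_{i,k}=0$ for $k\notin F_i$. A policy is *procedurally fair* if it scores 1 for uniform $w$.

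By the max-flow/min-cut theorem, as in [8],
$$1-\mathrm{PF}_w(\mu,P)=\max_{S\subseteq[N]}\big(w(S)-P_{U_S}\big),\qquad U_S=\bigcup_{i\in S}F_i.\tag{1}$$
If favourites are unique and $S_a$ is the set of agents who favour $a$, this equals $\sum_a(w(S_a)-P_a)_+$. That is the total variation distance from the random dictatorship with weights $w$.

### 3.1 Illustrative Manipulation

Let $\mu_1=(1,0,0.9)$ and $\mu_2=(0,1,0.9)$. Nash welfare selects the compromise arm 3, which has score 0. If agent 1 pretends to have means $(1,0,0.2)$, the Nash policy becomes $(3/8,0,5/8)$, and her true utility rises from $0.9$ to $0.9375$. Our results show that this weakness is shared by every unanimous rule that selects the compromise.

### 3.2 From Learners to Rules

A *rule* is any map $f$ from instances to $\Delta^K$. It is *symmetric* if permuting the agents leaves it unchanged, and a learner is symmetric if $\bar P$ is. The *margin* of a vector $u$ at arm $a$ is $u_a-\max_{k\ne a}u_k$.

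**Definition 4.** A rule is *$\epsilon$-truthful* if $\mu_i\cdot f(\mu)\ge\mu_i\cdot f(v,\mu_{-i})-\epsilon$ for all $\mu$, $i$ and $v$. It is *$\delta$-unanimous* if $f_a(\mu)\ge1-\delta/\sigma$ whenever every $\mu_i$ has margin at least $\sigma>0$ at $a$.

**Proposition 1.** *The policy $\bar P$ of any learner is $(G/T)$-truthful and $(R/T)$-unanimous.*

*Proof.* Agent $i$ can ignore her rewards and report fresh draws from the distributions with means $v$. The pulls then have the same law as under truthful reporting on $(v,\mu_{-i})$, so she earns $T\mu_i\cdot\bar P(v,\mu_{-i})$. Unanimity follows from Definition 2. ∎

## 4 Stability of Procedural Fairness

Fix an $\epsilon$-truthful, $\delta$-unanimous rule $f$ and a number $\eta\in(0,1]$ with $\eta\ge N\epsilon+\delta$. Put $L=\ln(e/\eta)$. All constants in $O(\cdot)$ are absolute. We assume $\eta\le1/10$ in the proofs, since Theorem 1 is otherwise trivial.

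The analysis first extracts weights from disputes among two or three uniform blocs. It then shows that agents who share a favourite keep their weight however they value the other arms. Finally, it handles ties.

### 4.1 Coalitions

Write $\bar S=[N]\setminus S$, let $1_A$ be the indicator of a set of arms, and let $e_a=1_{\{a\}}$. For $u\in\mathbb R^K$, put $\langle u\rangle=\max\{1,\max u-\min u\}$.

Reporting a vector $u\notin[0,1]^K$ will mean reporting $(u-\min u)/\langle u\rangle$. An agent with utility $u$ is then truthful up to $\epsilon\langle u\rangle$. Unanimity gives $f_a\ge1-\eta/\sigma$ whenever every report $u$ has margin at least $\sigma\langle u\rangle$ at $a$.

We first record what truthfulness implies for groups.

**Lemma 1 (Coalition Moves).**

*(a) If all members of a coalition switch to the same report $v$, then $v\cdot f$ falls by at most $\eta\langle v\rangle$.*

*(b) Suppose each member $i$ switches from $u_i$ to $u_i+t_i\theta$, where $t_i\ge t>0$ and these reports all have $\langle\cdot\rangle\le3$. Then $\theta\cdot f$ falls by at most $6\eta/t$.*

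*Proof.* Switch the members one at a time. For (a), apply truthfulness with utility $v$ at each step. For (b), add the truthfulness inequalities for the old and new utility. This shows that each step lowers $t_i\theta\cdot f$ by at most $6\epsilon$. ∎

For a nonempty proper set of arms $A$, let $W_A(S)$ be the value of $f_A$ when $S$ reports $1_A$ and $\bar S$ reports $-1_A$. By Lemma 1(a), whatever the other side reports,
$$f_A\ge W_A(S)-\eta\ \text{ if $S$ reports $1_A$},\qquad f_A\le W_A(S)+\eta\ \text{ if $\bar S$ reports $-1_A$}.\tag{2}$$

### 4.2 Recovering the Weights

A rule might try to measure how strongly two blocs feel by wasting probability on arms that both dislike. The next lemma limits this waste.

**Lemma 2 (Little Waste).** *Fix $\phi\in[-1,1]^K$, $C\subseteq[K]$ and $\rho\ge1$, and put $u(s)=s\phi-1_C$. Let $S_1,S_2$ be disjoint coalitions, and fix all other reports. Suppose that*

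- *$f_C\ge z_*$ for all reports of $S_1\cup S_2$;*
- *$f_C\le z_*+\beta$ whenever all of $S_1\cup S_2$ report the same $u(s)$ with $|s|\le\rho$.*

*If $S_1$ reports $u(s)$ and $S_2$ reports $u(-t)$, where $0<s,t\le\rho$, then $f_C\le z_*+O(\beta+\eta(L+\rho))$.*

*Proof.* Let $s_i=s(7/6)^{i-m}$ and $t_j=t(7/6)^{j-m}$ for $0\le i,j\le m$, with $m=O(L+\ln\rho)$ chosen so that $s_0,t_0\le\eta$. At grid point $(i,j)$, the coalitions report $u(s_i)$ and $u(-t_j)$. There, put $x_{ij}=\phi\cdot f$ and $z_{ij}=f_C-z_*\ge0$.

Either coalition could copy the other's report, so Lemma 1(a) gives
$$z_{0m},\,z_{m0}\le\beta+5\eta.\tag{3}$$

Let $dx,dz$ be the increments along the edge from $(i,j)$ to $(i+1,j)$. With $\eta'=\eta(1+2s_{i+1})$, Lemma 1(a) gives
$$s_i\,dx-\eta'\le dz\le\tfrac76s_i\,dx+\eta'.$$
Hence the *error* $E=dz-s_i\,dx$ satisfies $|E|\le E+2\eta'\le dz/6+4\eta'$. On the edge from $(i,j)$ to $(i,j+1)$, define $E=dz+t_j\,dx$. The same bound holds with $\eta'=\eta(1+2t_{j+1})$. So along any monotone path from $(0,0)$ to $(m,m)$,
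$$\sum|E|\le z_{mm}/6+O(\eta(L+\rho)).\tag{4}$$

Consider the cell with lower-left corner $(i,j)$. Let $Z=z_{i+1,j+1}-z_{i+1,j}-z_{i,j+1}+z_{ij}$, and define $X$ from $x$ in the same way. Then $E_{\rm top}-E_{\rm bottom}=Z-s_iX$ and $E_{\rm right}-E_{\rm left}=Z+t_jX$. Eliminating $X$ gives
$$Z=\alpha_{ij}(E_{\rm top}-E_{\rm bottom})+(1-\alpha_{ij})(E_{\rm right}-E_{\rm left}),\qquad\alpha_{ij}=\frac{t_j}{s_i+t_j}.$$

Write $\alpha_{ij}=\int_0^1\mathbf 1\{\alpha_{ij}>\zeta\}\,d\zeta$ and sum over all cells. Since $\alpha_{ij}$ increases in $j$ and decreases in $i$, for each $\zeta$ a monotone path separates the cells with $\alpha_{ij}>\zeta$ from the rest. The terms telescope along columns above this path and along rows below it. Only the errors on the path, the top side and the right side of the grid remain. Each of these three sets lies on a monotone path, so (4) gives
$$z_{mm}-z_{m0}-z_{0m}+z_{00}\le z_{mm}/2+O(\eta(L+\rho)).$$
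Now apply (3). ∎

We can now show that a coalition's power is nearly the sum of its members' weights.

**Lemma 3 (Weights).** *There is $w\in\Delta^N$ such that $|W_A(S)-w(S)|=O(\eta L)$ for all $A$ and $S$. If $f$ is symmetric, $w$ can be taken uniform.*

*Proof.* Write $\approx$ for equality up to $O(\eta L)$.

*Two blocs.* We claim that for disjoint nonempty $A,B$,
$$W_A(S)+W_B(\bar S)\approx1.\tag{5}$$
The upper bound follows from (2) at the profile $(1_A,1_B)$. Let $C=[K]\setminus(A\cup B)$. If $C$ is empty, (5) holds by definition.

Otherwise, put $u(s)=s1_A-1_C$. If everyone reports $e_k$ for a best arm $k$ of $u(s)$, then $f_k\ge1-\eta$. By Lemma 1(a), therefore, $f_C=O(\eta(1+|s|))$ when everyone reports $u(s)$.

Let $x(t),z(t)$ be the values of $f_A,f_C$ when $S$ reports $u(1)$ and $\bar S$ reports $u(-t)$. Lemma 2 with $z_*=0$ gives $z(t)=O(\eta(L+t))$. Lemma 1(a) gives
$$x(t)-x(2t)\le\frac{z(2t)+\eta(1+2t)}t=O(\eta(L/t+1)).$$
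Sum over $t=\frac12,1,2,\dots$ until reaching the first power of two $t^*\ge1/\eta$. This yields $x(\frac12)\le x(t^*)+O(\eta L)$. Comparing the report $u(-t^*)$ with $-1_A$, and using (2), gives $x(t^*)\le W_A(S)+O(\eta)$.

At $t=\frac12$, the two actual reports have values $(1,\frac12,0)$ and $(\frac12,1,0)$ on $(A,B,C)$. At this profile we have shown $f_A\le W_A(S)+O(\eta L)$ and $f_C\approx0$. Exchanging the blocs' roles gives $f_B\le W_B(\bar S)+O(\eta L)$ at the same profile. The three probabilities sum to 1, which proves (5).

By (5), $W_A(S)\approx W_{A'}(S)$ whenever $A\cup A'\ne[K]$. Since $K\ge3$, passing through a singleton in $A$ gives $W_A(S)\approx W(S):=W_{\{1\}}(S)$.

*Three blocs.* Partition the arms into nonempty sets $A,B,C$ and the agents into possibly empty sets $S_1,S_2,S_3$. Let $S_3$ report $1_C$. By (2), $f_C\ge z_*:=W_C(S_3)-\eta$ always.

Put $u(s)=s(1_A-1_B)-1_C$, and let $S_1\cup S_2$ report $u(s)$ with $0\le s\le1$. By (2) and (5), reporting $1_A$ instead would give $f_A\ge1-z_*-O(\eta L)$. Thus Lemma 1(a) gives
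$$s-(1+s)f_C\ \ge\ u(s)\cdot f\ \ge\ s-(1+s)z_*-O(\eta L).$$
So $f_C\le z_*+O(\eta L)$. The case $-1\le s\le0$ is symmetric.

The reports $u(1)$ and $u(-1)$ are $1_A$ and $1_B$. Lemma 2 therefore gives $f_C\approx W(S_3)$ at the profile $(1_A,1_B,1_C)$. The same argument applies to $A$ and $B$, so $W(S_1)+W(S_2)+W(S_3)\approx1$. With (5), this gives
$$W(S_1\cup S_2)\approx W(S_1)+W(S_2).$$
In particular, $W(\emptyset)\approx0$ and $W([N])\approx1$.

*Additivity.* The Kalton–Roberts theorem [14] states that if a real function $g$ on an algebra of sets has $g(\emptyset)=0$ and $|g(S\cup S')-g(S)-g(S')|\le\beta$ for all disjoint $S,S'$, then $g$ is uniformly within $45\beta$ of an additive function. Apply it to $W-W(\emptyset)$.

Since $W\ge0$, the negative weights obtained have total size $O(\eta L)$. Set them to zero and normalize to get $w$. If $f$ is symmetric, every permutation of $w$ satisfies the same bound, and so does their average. ∎

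### 4.3 Agents Who Share Only a Favourite

Fix an arm $a$ and a nonempty coalition $S\ne[N]$. Write $f(\mathbf u,v)$ for the outcome when $S$ sends the profile $\mathbf u$ and all of $\bar S$ report $v$. Define
$$\omega=W_{\{a\}}(S)-\eta,\qquad\operatorname{def}(\mathbf u)=\big(\omega-f_a(\mathbf u,-e_a)\big)_+.$$
This *deficit* is zero when all of $S$ report $e_a$. We will reach that profile through many steps, so we cannot afford to lose a constant factor at each one.

The next lemma loses only a factor $1+\kappa$. It moves the opposition along a line until it too favours $a$, where unanimity applies.

**Lemma 4 (Transport to Consensus).** *Let $\mathbf u,\mathbf u'$ be profiles of $S$, and let $\theta$ have margin 1 at $a$. For $0\le\lambda\le2$, put*
$$v(\lambda)=\lambda\theta-e_a,\qquad p(\lambda)=f(\mathbf u,v(\lambda)),\qquad p'(\lambda)=f(\mathbf u',v(\lambda)).$$
*Suppose that $\xi\ge\eta\langle\theta\rangle$ and*

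1. *every report $u'$ in $\mathbf u'$ has margin at least $(\eta/\xi)\langle u'\rangle$ at $a$;*
2. *$\theta\cdot(p(\lambda)-p'(\lambda))\ge-\xi$ for all $\lambda$;*
3. *$v(2)\cdot(p(2)-p'(2))\le\xi$.*

*Then $\operatorname{def}(\mathbf u)\le(1+\kappa)\operatorname{def}(\mathbf u')+O(\xi L/\kappa)$ for every $\kappa\in(0,\frac12]$.*

*Proof.* The vector $v(\lambda)$ has margin $\lambda-1$ at $a$, and $\eta\langle v(\lambda)\rangle\le3\xi$.

*The grid.* Set $\lambda_0=0$ and $\lambda_1=\eta$. Put $\lambda_{r+1}=\lambda_r+\kappa\lambda_r(1-\lambda_r)$ until the first index $n$ with $\lambda_n\ge1-\eta$. Then set $\lambda_{n+1}=1+\eta$, and put $\lambda_{r+1}=\min\{2,\lambda_r+\kappa\lambda_r(\lambda_r-1)\}$ until $\lambda_m=2$. There are $m=O(L/\kappa)$ steps.

Write $v^r,p^r,p'^r$ for the values at $\lambda_r$. Put
$$h_r=\lambda_{r+1}-\lambda_r,\quad x_r=p'_a(\lambda_r),\quad D_r=v^r\cdot(p^r-p'^r),\quad\ell_r=h_r\,\theta\cdot(p'^{r+1}-p'^r).$$
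Lemma 1(a) for $\bar S$ gives
$$v^{r+1}\cdot p^{r+1}\ge v^{r+1}\cdot p^r-3\xi,\qquad v^r\cdot p'^{r+1}\le v^r\cdot p'^r+3\xi.$$
Together with hypothesis 2, these imply $D_{r+1}\ge D_r-\ell_r-O(\xi)$. By hypothesis 3,
$$p'_a(0)-p_a(0)=D_0\le\sum_{r=0}^{m-1}\ell_r+O(m\xi).\tag{6}$$
For $r\ge1$, the second inequality from Lemma 1(a) also gives
$$\ell_r\le(h_r/\lambda_r)(x_{r+1}-x_r+3\xi).\tag{7}$$

*Bounding the sum.* For $r\in\{0,n\}$ we have $h_r\le2\eta$, so $\ell_r\le2\xi$. For $r>n$, unanimity and hypothesis 1 give $1-x_r\le3\xi/(\lambda_r-1)$, so (7) gives $\ell_r=O(\xi)$.

For $1\le r<n$ we have $h_r/\lambda_r=\kappa(1-\lambda_r)$. Summation by parts gives
$$\sum_{r=1}^{n-1}(1-\lambda_r)(x_{r+1}-x_r)=(1-\lambda_1)(\omega-x_1)+(1-\lambda_n)(x_n-\omega)+\sum_{r=2}^nh_{r-1}(x_r-\omega).$$
The first term is at most $\operatorname{def}(\mathbf u')+\eta$ by Lemma 1(a), and the second is at most $\eta$. By (6) and (7), the lemma follows once we show
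$$\sum_{r=2}^nh_{r-1}(x_r-\omega)\le O(\xi L).\tag{8}$$

*Proof of (8).* Let all of $S$ report $e_a$ instead. This lowers the probability of $a$ by at most $\eta$. Let $b$ be a second-best arm of $\theta$. For a common report of $\bar S$ with outcome $P$, put
$$X=P_a-\omega\ge0,\qquad Y=\sum_{k\ne a}(\theta_b-\theta_k)P_k\ge0.$$
Up to a term independent of $P$, we have $v(\lambda)\cdot P=-(1-\lambda)X-\lambda Y$.

By (2) and (5), the report $e_b$ gives $P_a\ge\omega$ and $P_b\ge1-\omega-O(\eta L)$, so it gives $X+Y=O(\xi L)$. Comparing with this report shows that $x_r-\omega\le O(\xi L)$ when $\lambda_r<\frac12$. These indices contribute at most $O(\xi L)$ to (8).

For the rest, let $\Gamma(\tau)=\inf(\tau X+Y)$, over common reports of $\bar S$. This function is nonnegative and nondecreasing, and $\Gamma(1)=O(\xi L)$. For $\lambda_r\ge\frac12$, put $\tau_r=(1-\lambda_r)/\lambda_r$. The report $v^r$ attains $\Gamma(\tau_r)$ to within $6\xi$, so its value of $X$ satisfies
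$$\Gamma(\tau_r/2)\le\Gamma(\tau_r)+6\xi-\tau_rX/2.$$
If $2^{-j-1}<\tau_r\le2^{-j}$, it follows that
$$x_r-\omega\le2^{j+2}\big(\Gamma(2^{-j})-\Gamma(2^{-j-2})+7\xi\big).$$

Since $1-\lambda_{r-1}\le2(1-\lambda_r)\le2\tau_r$, these indices have total weight $\sum h_{r-1}\le2^{1-j}$. Only $O(L)$ values of $j$ occur, because $\tau_r\ge\eta/2$. The sum over $j$ telescopes to $O(\Gamma(1)+\xi L)$, proving (8). ∎

We apply this lemma in two ways: one agent at a time, and one arm at a time.

**Lemma 5 (Guaranteed Share).** *If every $\mu_i$ with $i\in S$ has margin at least $\sigma>0$ at $a$, then*
$$f_a(\mu)\ge w(S)-O\big(\min\{|S|^2/\sigma,\ K^3/\sigma^2\}\,\eta L\big).$$

*Proof.* The case $S=\emptyset$ is trivial, and $S=[N]$ is unanimity. Otherwise, by Lemmas 1(a) and 3, it suffices to bound $\operatorname{def}(\mu_S)$.

*One agent at a time.* There is a stage $j\ge0$ whenever $2^j\sigma<1$. In each stage, the members of $S$ take turns doubling their margins by raising their values for $a$. During stage $j$, every report $u$ in $S$ has some margin $s\ge2^j\sigma$, and $\langle u\rangle\le1+s$.

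For a step from $u$ to $u+se_a$, take $\theta=u/s$. That agent's truthfulness gives
$$\theta\cdot(p-p')\ge-\epsilon(1+1/s),\qquad(\theta+e_a)\cdot(p-p')\le\epsilon(2+1/s).$$
Also $v(2)=2(\theta+e_a)-3e_a$, and unanimity gives $1-p_a(2)=O(\eta2^{-j}/\sigma)$. So Lemma 4 applies with $\xi=O(\eta2^{-j}/\sigma)$. Use $\kappa=2^{-j/2}/(2|S|)$.

Once all margins are at least 1, switch the members to $e_a$ in turn, again with $\theta=u/s$. Hypothesis 2 follows from truthfulness. Hypothesis 3 holds because $p(2)$ and $p'(2)$ are both within $O(\eta)$ of $e_a$. Here $\xi=O(\eta)$, and we use $\kappa=1/(2|S|)$.

Over all steps, the values of $\kappa$ sum to $O(1)$, so the factors $1+\kappa$ have a bounded product. The terms $\xi L/\kappa$ sum to $O(|S|^2\eta L/\sigma)$, and the final deficit is zero.

*One arm at a time.* Put $M=4K/\sigma$. For $k\ne a$, let
$$\theta^k=e_a-Me_k,\qquad t_{ik}=\frac{\mu_{i,a}-\mu_{i,k}-\sigma/2}M\in\Big[\frac\sigma{2M},\frac1M\Big].$$
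Since $K\ge3$, $\theta^k$ has margin 1 at $a$. For each $k$ in turn, let every $i\in S$ subtract $t_{ik}\theta^k$. All reports stay in $[0,1]^K$ with margin at least $\sigma/4$.

Each step satisfies Lemma 4 with $\theta=\theta^k$ and $\xi=O(\eta M/\sigma)$. Hypothesis 2 is Lemma 1(b), applied to the reverse step. For hypothesis 3, we have $v(2)\cdot p(2)\le v(2)_a$. Comparing with the report $e_a$ of $\bar S$, and using unanimity, gives
$$v(2)\cdot p'(2)\ge v(2)_a-\langle v(2)\rangle(4\eta/\sigma+\eta).$$

At the end, each member's report is a constant vector plus $s_ie_a$, with $s_i\ge\sigma/4$. Switching one member from $e_a$ to this report lowers $f_a$ by at most $4\epsilon/\sigma$. So the final deficit is at most $4\eta/\sigma$. Taking $\kappa=1/K$ in all $K-1$ steps gives $\operatorname{def}(\mu_S)=O(K^3\eta L/\sigma^2)$. ∎

### 4.4 The Stability Theorem

It remains to add up these guarantees and to allow ties.

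**Theorem 1.** *Let $K\ge3$, let $f$ be $\epsilon$-truthful and $\delta$-unanimous, and let $\eta\in(0,1]$ satisfy $\eta\ge N\epsilon+\delta$. There is $w\in\Delta^N$, uniform if $f$ is symmetric, with the following properties.*

*(a) On every instance with unique favourites,*
$$1-\mathrm{PF}_w(\mu,f(\mu))=O\!\left(\min\left\{\frac{N^2}{\Delta_{\min}},\frac{K^4}{\Delta_{\min}^2}\right\}\eta\ln\frac e\eta\right).$$

*(b) On every instance,*
$$1-\mathrm{PF}_w(\mu,f(\mu))=O\!\left(\frac{N^3}{\Delta_{\min}}\,\eta\ln^3\frac e\eta\right).$$

*Proof.* Take $w$ from Lemma 3. Part (a) follows by summing Lemma 5 over the sets $S_a$.

For (b), fix $S$ and put $B=[K]\setminus U_S$. By (1), we must bound $f_B(\mu)-w(\bar S)$. We may assume that $S$ and $B$ are nonempty.

First let $\bar S$ switch to $1_B$, which lowers $f_B$ by at most $\eta$. Choose a favourite $a_i$ for every agent in the resulting profile. Then $a_i\in B$ exactly when $i\notin S$.

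We break the ties gradually. Put $J=\lceil\log_2(1/\eta)\rceil$, $g_j=2^{j-J}\Delta_{\min}$ and $c=\Delta_{\min}/(J+1)$. In stage $j=0,\dots,J$, each agent in turn adds $g\,e_{a_i}+c1_B$ to their report. Here $g=g_0$ in stage 0, and $g=g_{j-1}$ in stage $j\ge1$.

The multiples of $1_B$ total at most $\Delta_{\min}$, so they never displace $a_i$ as a favourite. After stage $j$, every agent thus has margin at least $g_j$ at $a_i$. All reports have $\langle\cdot\rangle\le3$.

By Lemma 1(b), the change $df$ in one step satisfies
$$c\,df_B\ge-g\,|df_{a_i}|-6\eta.$$
In stage 0 we have $g\le\eta$. In later stages, the profiles before and after the step have the same unique favourites, with margins at least $g/3$ after normalization. Part (a) then gives $g|df_{a_i}|=O(N^2\eta L)$.

Each of the $N(J+1)$ steps therefore lowers $f_B$ by at most $O(N^2\eta L^2/\Delta_{\min})$. At the end, part (a) gives $f_B\le w(\bar S)+O(N^2\eta L/\Delta_{\min})$. Adding these bounds proves (b). ∎

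If $\epsilon=\delta=0$, we can let $\eta\to0$ along a sequence for which the weights converge. This recovers Hylland's theorem, including ties. The proof above does not use that theorem.

## 5 Learning Procedural Fairness from Strategic Agents

We now return to bandits. The quantity $T(1-\mathrm{PF}_w)$ counts the expected pulls that cannot be attributed to any agent's share.

**Theorem 2.** *For every learner there is $w\in\Delta^N$, uniform if the learner is symmetric, such that on every instance*
$$T\big(1-\mathrm{PF}_w(\mu,\bar P(\mu))\big)=O\!\left(\frac{N^3(NG+R+1)\ln^3(eT)}{\Delta_{\min}}\right).$$
*With unique favourites, the bound improves to $O\big(\min\{N^2/\Delta_{\min},K^4/\Delta_{\min}^2\}(NG+R+1)\ln(eT)\big)$.*

*Proof.* Put $\eta=(NG+R+1)/T$. If $\eta>1$, the claim is trivial. Otherwise apply Proposition 1 and Theorem 1, noting that $L\le\ln(eT)$. ∎

So a symmetric learner with $G,R=\tilde O(\sqrt T)$ approaches procedural fairness at rate $\tilde O(T^{-1/2})$, whatever it was designed to optimize. Such learners exist.

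**Proposition 2.** *Some symmetric learner has $G=O(\sqrt{KT}/N)$ and $R=O(\sqrt{KT})$.*

*Proof.* Draw one agent uniformly at the start, and run MOSS on her reports. MOSS has expected regret $O(\sqrt{KT})$ for all reward distributions on $[0,1]$ [1]. This bounds $R$. An agent's reports matter with probability $1/N$, and in that event she can gain at most her regret. ∎

## 6 Impossibility Results

### 6.1 The Logarithm Cannot Be Removed

A cardinal rule can depart slightly from equal voice at each scale of preference intensity. These departures can add up while the incentives to lie do not.

**Theorem 3.** *Let $N\ge2$, $K\ge3$, $m\ge1$ and $\eta=3K2^{-m}$. There is a symmetric, $0$-unanimous, $(\eta/N)$-truthful rule $f$, and an instance with unique favourites and $\Delta_{\min}=1$, such that for every $w$,*
$$1-\mathrm{PF}_w(\mu,f(\mu))\ge\frac\eta{48K}\log_2\frac{3K}\eta.$$

*Proof.* Put $\gamma=2^{-m}$ and $\nu=m\gamma/8\le1/16$. For $j\in[m]$, let
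$$A_j(u)=\{k:\max u-u_k\le2^{-j}\},\qquad\pi_j=\frac{2^j}{2^{m+1}-2}\in[2^{j-1}\gamma,2^j\gamma].$$
The rule draws an ordered pair of distinct agents uniformly, a *proposer* and a *chooser*. Let $k_j$ be the chooser's best arm in the proposer's set $A_j$, with ties broken by index. If the two agents' sets $A_j$ meet, then $k_j$ lies in both. The rule has two branches.

1. With probability $1-\nu$, draw $j$ from $\pi$ and output $k_j$.
2. With probability $\nu$, draw $j$ uniformly. Output $k_j$ if the two sets $A_j$ meet, and arm 1 otherwise.

This rule is symmetric and always outputs a common unique favourite.

Condition on a pair containing an agent with means $u$, who reports $u'$ and whose partner reports $v$. Let $d_k=\max u-u_k$ be her loss from arm $k$. Call $j$ *bad* if $A_j(v)$ meets $A_j(u')$ but not $A_j(u)$. Let $b$ be the number of bad indices.

In the first branch, she cannot gain as chooser. As a truthful proposer, her expected loss is at most
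$$\sum_kd_k\sum_{j:\,d_k\le2^{-j}}\pi_j\le2K\gamma.$$
When she proposes with $u'$, each bad $j$ produces an arm in $A_j(v)$, hence outside $A_j(u)$. This contributes at least $\pi_j2^{-j}\ge\gamma/2$ to her expected loss.

In the second branch, she gains at most 1 at a bad $j$. At any other $j$, either the truthful outcome lies in $A_j(u)$ or both outcomes are arm 1, so she gains at most $2^{-j}$.

Her conditional gain is therefore at most
$$\frac{1-\nu}2\Big(2K\gamma-\frac{b\gamma}2\Big)+\frac\gamma8(b+1)\le\Big(K+\frac18\Big)\gamma.$$
She belongs to the pair with probability $2/N$, so the rule is $(\eta/N)$-truthful.

Finally, give $\lfloor N/2\rfloor$ agents the means $e_2$ and the rest $e_3$. The pair disagrees with probability at least $1/2$. Hence arm 1, which is nobody's favourite, has probability at least $\nu/2=m\eta/(48K)$. ∎

### 6.2 No Learner Is Much Less Manipulable

Even without symmetry, concentrating voice has a cost. We combine Lemma 3 with the standard change-of-measure argument [2, 10].

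**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Suppose rewards are Bernoulli, $T\ge K$, and $\eta=(NG+R+1)/T\le1$ satisfies $\eta\ln(e/\eta)\le c/N$. Then the weights of Theorem 2 satisfy*
$$G\ge\frac{\max_iw_i}{200}\sqrt{KT}.$$

*Proof.* Let agent $i$ have the largest weight $w^*\ge1/N$, and give all other agents the means $e_K$. For small enough $c$, (2) and Lemma 3 give two facts. Whatever $\mu_i$ is, $\sum_{k<K}\bar P_k\le1.1w^*$. And if $\mu_i=e_a$, then $\bar P_a\ge0.9w^*$.

Take $\mu_i=(\frac12,\dots,\frac12)$. Some $a<K$ has $p:=\bar P_a\le1.1w^*/(K-1)\le0.55w^*$. Raise $\mu_{i,a}$ by $g=\frac1{20}\sqrt{K/T}$, and let $q$ be the new value of $\bar P_a$.

Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. The relative entropy between the two histories is $Tp\,\mathrm{kl}(\frac12,\frac12+g)\le4g^2Tp\le0.02w^*$. Data processing, applied to the arm pulled in a uniformly random round, gives $\mathrm{kl}(p,q)\le0.02w^*$.

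If $q\ge0.8w^*$, then $\mathrm{kl}(p,q)\ge(q-p)^2/(2q)>0.03w^*$, a contradiction. So $q<0.8w^*$. By simulating the means $e_a$, agent $i$ gains at least $0.1w^*gT=w^*\sqrt{KT}/200$. ∎

For fixed $N$ and $K$, every family of learners with $R=o(T)$ therefore has $G\ge\sqrt{KT}/(200N)$ for all large $T$, matching Proposition 2. Any such family that attains this order gives every agent weight $O(1/N)$.

## 7 Discussion & Conclusions

### 7.1 Equal Voice as a Consequence

The case for procedural fairness in [8] rests on legitimacy. Theorem 2 adds an argument that applies even to a designer who cares only about outcomes. If a symmetric learner respects consensus and departs from equal voice by a constant on even one instance, then on some instance an agent's gain from lying is linear in $T$.

### 7.2 Limits of the Guarantee

Three arms are necessary, since majority rule is truthful and unanimous with two. The guarantee also concerns the expected policy, and it must: the learner of Proposition 2 serves a single agent in each run.

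Theorem 3 establishes sharpness in $\eta$ for rules with known means. It does not show that the logarithm is needed for learners with $\sqrt T$ guarantees. We do not claim that the factors $N^2$, $N^3$ and $K^4$, or the two extra logarithms for ties, are optimal.
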